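# Minimax Regret of Online Generalized Linear Regression for Every Sequence of Noise Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online generalized linear regression in which the features are adversarial and the noise in round $t$ has variance at most $s_t$. For every bounded sequence $\mathbf s=(s_1,\dots,s_T)$, we show that the leading term of the minimax expected regret is
$$\frac{d}{2\kappa}H(\mathbf s),\qquad H(\mathbf s):=\max_{m,\ t_1<\dots<t_m}\ \sum_{k=1}^m\frac{s_{t_k}}{k},$$
where $d$ is the dimension and $\kappa$ is the smallest slope of the activation function. The lower bound applies to learners that know $\mathbf s$, yet unweighted *follow-the-regularized-leader* (FTRL) attains it. For linear regression the formula is exact up to an additive term independent of $T$, and a refinement is accurate up to universal constants in all regimes. We also study the worst-case factor lost by not knowing $\mathbf s$ in linear regression. It is constant when the noise level is at most the signal level. In each fixed dimension it grows as the $2/3$ power of their ratio, up to a logarithmic factor.

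## 1 Introduction

In online regression, a learner repeatedly sees a feature vector, predicts its label, and then observes that label. When the labels are adversarial and bounded by $Y$, the optimal regret for the square loss has order $dY^2\log T$ (Vovk, 2001; Azoury and Warmuth, 2001). When they are noisy values of a fixed function, the noise level takes the place of $Y$. For generalized linear models, Zhao et al. (2023a) proved that FTRL has regret $O(\kappa^{-1}\sigma^2d\log T)$ up to lower-order terms. They also gave a lower bound of the same order for linear models with constant variance.

Here $\sigma^2$ is the largest variance over all rounds. Zhao et al. observe that such a bound cannot reflect how the variance changes over time, and they go on to obtain a total-variance bound for bandits. The regression problem itself is left unresolved: *given an arbitrary sequence of variances, what is the minimax regret?*

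A second issue is what the learner has to know. Since Aitken (1936), the standard treatment of unequal variances has been to weight each observation by its inverse variance. For a fixed design, this can reduce the error by an arbitrarily large factor. So we also ask: *how much is knowledge of the variances worth in online regression?*

In this paper, we show that the minimax regret is governed by a harmonic sum along the worst subsequence of rounds, and that knowing the variances does not improve its leading term.

### 1.1 Our Contributions

Let $A$ and $B$ bound the norms of the features and the parameter, and let $\bar\sigma^2\ge\max_t s_t$. Write $\mathcal R^*(\mathbf s)$ for the minimax expected regret of a learner that knows $\mathbf s$.

- For every continuously differentiable activation with smallest slope $\kappa>0$, we prove that $\mathcal R^*(\mathbf s)=(1+o(1))\frac{d}{2\kappa}H(\mathbf s)$ as $H(\mathbf s)\to\infty$. Unweighted FTRL attains this value. For linear regression, a version of FTRL that knows only $\bar\sigma$ has expected regret at most $\mathcal R^*(\mathbf s)+2A^2B^2+11d\bar\sigma^2$, for all $T$ and $\mathbf s$ (Corollary 5.2).
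- For linear regression, we determine $\mathcal R^*(\mathbf s)$ up to universal constants, with no restriction on $d,T,A,B$ or $\mathbf s$ (Theorem 5.4).
- We give an efficient algorithm for linear regression that knows only $\bar\sigma$ and has expected regret $O\big((1+\bar\sigma/(AB))^{2/3}\big)\cdot\mathcal R^*(\mathbf s)$ for every $\mathbf s$. The exponent $2/3$ is optimal in every fixed dimension (Theorems 6.1 and 6.2).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\mathbf x\|$ for the Euclidean norm, $\|\mathbf x\|_{\mathbf V}^2=\mathbf x^\top\mathbf V\mathbf x$, and $\mathbf e_i$ for the standard basis vectors. The relation $a\asymp b$ means equality up to universal constant factors. The entries of $\mathbf s$ in nonincreasing order are $s_{(1)},s_{(2)},\dots$, with ties broken by time and $s_{(j)}=0$ for $j>T$.

## 2 Related Work

**Online regression with adversarial labels.** Gaillard et al. (2019) used the van Trees inequality to obtain a sharp lower bound, and we use the same tool. Mayo et al. (2022) gave lower bounds with explicit dependence on the norms. Orabona et al. (2012) and Moroshko and Crammer (2014) proved regret bounds that are logarithmic in the comparator's loss. The optional leverage weights in Algorithm 1 follow an idea of the latter paper.

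**Online regression with stochastic labels.** The analysis of accumulated prediction error through leverage scores goes back to Lai and Wei (1982) and Wei (1987). Finite-time bounds were given by Dekel et al. (2012), Ouhamma et al. (2021) and Zhao et al. (2023a). The last of these is the closest work, and our upper bound starts from its regret decomposition. Jun and Kim (2024) retain a leverage-weighted sum of squared residuals to build noise-adaptive confidence sets. To our knowledge, matching bounds for a general variance sequence were not known.

**Learning with unequal variances.** Inverse-variance weights are central to heteroscedastic linear bandits (Kirschner and Krause, 2018; Zhou et al., 2021). Zhao et al. (2023b) obtained regret $\tilde O(d\sqrt{\sum_t s_t}+d)$ without knowing the variances. Jia et al. (2024) proved lower bounds under a total-variance budget. He and Gu (2025) proved lower bounds for prescribed variance sequences that are tight up to logarithms, which is the bandit counterpart of our first question. In regression the entire regret is logarithmic, so a finer analysis is needed. Offline regression with unknown unequal variances is studied by Compton and Schramm (2026).

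## 3 Preliminaries

### 3.1 Problem Setup

**Protocol.** The environment fixes $\boldsymbol\mu^*\in\mathbb R^d$ with $\|\boldsymbol\mu^*\|\le B$. In round $t\in[T]$ it reveals $\mathbf x_t$ with $\|\mathbf x_t\|\le A$, possibly depending on the past. The learner outputs $\hat z_t\in[-AB,AB]$ and observes $y_t=\phi(z_t^*)+\epsilon_t$, where $z_t^*=\mathbf x_t^\top\boldsymbol\mu^*$. The quantities $d,A,B,\phi$ are always known.

**Assumption 3.1.** The activation $\phi$ is continuously differentiable on $[-AB,AB]$, with $\kappa:=\min\phi'>0$ and $K:=\max\phi'$. The *linear case* is $\phi(z)=z$.

Let $\mathbb E_t$ denote expectation conditional on everything before $y_t$ is drawn, including $\mathbf x_t$ and $\hat z_t$.

**Condition 3.2 (Variance profile).** An environment is *consistent* with a deterministic profile $\mathbf s\in[0,\bar\sigma^2]^T$, where $\bar\sigma>0$, if $\mathbb E_t\epsilon_t=0$ and $\mathbb E_t\epsilon_t^2\le s_t$ for all $t$.

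**Loss and regret.** As in Zhao et al. (2023a), let
$$\ell_t(z)=-zy_t+\int_0^z\phi(u)\,du,\qquad \mathcal R(T)=\sum_{t=1}^T\big(\ell_t(\hat z_t)-\ell_t(z_t^*)\big).$$
We define $\mathcal R^*(\mathbf s)=\inf\sup\mathbb E\mathcal R(T)$. The infimum is over randomized learners, which may depend on $\mathbf s$. The supremum is over environments consistent with $\mathbf s$.

**Normalization.** Dividing the features by $A$, the parameter by $B$ and the labels by $AB$ replaces $\phi(z)$ with $\phi(ABz)/(AB)$. This preserves $\kappa$ and $K$, and divides variances and regret by $A^2B^2$. **From now on, $A=B=1$.**

Put $\Delta_t=\phi(\hat z_t)-\phi(z_t^*)$ and $D_t=\int_{z_t^*}^{\hat z_t}(\phi(u)-\phi(z_t^*))\,du$. Then
$$\ell_t(\hat z_t)-\ell_t(z_t^*)=D_t-\epsilon_t(\hat z_t-z_t^*),\qquad D_t\ge\frac\kappa2(\hat z_t-z_t^*)^2,\qquad D_t\ge\frac{\Delta_t^2}{2K}.\tag{1}$$
The last inequality follows by taking $\phi(u)$ as the variable of integration. It needs $\phi'\le K$ only between $z_t^*$ and $\hat z_t$. In particular, $\mathbb E\mathcal R(T)=\mathbb E\sum_tD_t$, and $D_t=\Delta_t^2/2$ in the linear case.

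### 3.2 Harmonic Sums along Chains

A *chain* is a possibly empty set of rounds $C=\{t_1<\dots<t_m\}$. For $\lambda\ge0$, define
$$F_\lambda(C)=\sum_{k=1}^m\frac{s_{t_k}}{\lambda+k},\qquad H_{d,\lambda}(\mathbf s)=\max_{C_1,\dots,C_d\text{ disjoint}}\ \sum_{i=1}^dF_\lambda(C_i).$$
Thus $H=H_{1,0}$. This is the norm of the Garling sequence space with weights $1/k$ (Garling, 1968; Albiac et al., 2018).

**Lemma 3.3.** For every profile and every $\lambda\ge0$:

(a) $H_{d,\lambda}(\mathbf s)\le\sum_j s_{(j)}/(\lambda+\lceil j/d\rceil)$, with equality if $\mathbf s$ is nonincreasing.

(b) $0\le dH(\mathbf s)-H_{d,\lambda}(\mathbf s)\le d\bar\sigma^2\big(1+\log(d(\lambda+1))\big)$.

*Proof.* Each weight $1/(\lambda+k)$ is used at most $d$ times, so the rearrangement inequality gives (a). For a nonincreasing profile, assigning the rounds cyclically to the $d$ chains gives equality.

The first inequality in (b) follows from $F_\lambda(C)\le H(\mathbf s)$. For the second, distribute a chain attaining $H(\mathbf s)$ cyclically among $d$ chains. Its $j$-th round receives weight at least $d/(\Lambda+j)$, where $\Lambda=d(\lambda+1)$. Finally, $\sum_{j\ge1}\big(\frac1j-\frac1{j+\Lambda}\big)\le1+\log\Lambda$. ∎

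## 4 Optimal Online Regression without Variance Information

Algorithm 1 with $\gamma=0$ is the FTRL algorithm analyzed by Zhao et al. (2023a), restricted to the parameter ball. Taking $\gamma>0$ gives slightly more weight to unfamiliar features. In neither case do the weights use the individual variances.

> **Algorithm 1: FTRL**
>
> **Input:** $\alpha\ge1$, $\gamma\ge0$. Set $\hat{\boldsymbol\mu}_1=\mathbf 0$ and $\mathbf V_0=\alpha\mathbf I$. For $t=1,2,\dots$:
>
> 1. Observe $\mathbf x_t$, output $\hat z_t=\mathbf x_t^\top\hat{\boldsymbol\mu}_t$, and observe $y_t$.
> 2. Set $q_t=\|\mathbf x_t\|^2_{\mathbf V_{t-1}^{-1}}$, $w_t=1+\gamma q_t$ and $\mathbf V_t=\mathbf V_{t-1}+w_t\mathbf x_t\mathbf x_t^\top$.
> 3. Let $\hat{\boldsymbol\mu}_{t+1}$ minimize $\mathcal L_t(\boldsymbol\mu):=\frac{\kappa\alpha}2\|\boldsymbol\mu\|^2+\sum_{\tau\le t}w_\tau\ell_\tau(\mathbf x_\tau^\top\boldsymbol\mu)$ over $\|\boldsymbol\mu\|\le1$.

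### 4.1 Regret Upper Bound

**Theorem 4.1 (Regret of FTRL).** Let $\lambda\ge0$ and $M=\frac{\kappa\alpha}{2}+\frac1{2\kappa}H_{d,\lambda}(\mathbf s)$. In every environment consistent with $\mathbf s$, Algorithm 1 satisfies the following.

(a) If $\gamma=0$ and $\alpha=\lambda+1$, then $\mathbb E\mathcal R(T)\le\big(\sqrt M+\frac K\kappa\sqrt{2Kd}\big)^2$. If also $\alpha\ge2K/\kappa$, then $\mathbb E\mathcal R(T)\le2M$.

(b) If $\gamma=4K/\kappa$ and $\alpha=2(\lambda+1)\ge\gamma$, then $\mathbb E\mathcal R(T)\le M+d\bar\sigma^2/(2\kappa)$.

(c) Suppose $\gamma=0$, $\alpha=\lambda+1\ge8K/\kappa$, and each $\epsilon_t$ is conditionally $\sqrt{s_t}$-sub-Gaussian. Then $\mathcal R(T)\le8M+3\kappa^{-1}\bar\sigma^2\log(1/\delta)$ with probability at least $1-2\delta$.

**Remark 4.2.** Since $H_{d,\lambda}(\mathbf s)\le d\bar\sigma^2(1+\log T)$, part (c) recovers the sub-Gaussian rate of Zhao et al. (2023a). Parts (a) and (b) require only two moments and have the sharp leading constant.

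### 4.2 Proof Outline of Theorem 4.1

Let $h_t=w_t\|\mathbf x_t\|^2_{\mathbf V_t^{-1}}$. The first step is the usual FTRL decomposition, adapted to weights and a constraint.

**Lemma 4.3 (Regret decomposition).** On every sample path,
$$\sum_tw_t\big(\ell_t(\hat z_t)-\ell_t(z_t^*)\big)\le\frac{\kappa\alpha}2+\frac1{2\kappa}\sum_th_t(\Delta_t-\epsilon_t)^2.$$

After taking expectations, the main term is $\sum_ts_th_t$. The elliptical potential lemma would bound it by replacing every $s_t$ with $\bar\sigma^2$. The next lemma keeps the whole profile. Tracking eigenvalue increments is a known device (see Carpentier et al., 2020). Here we use the increments as probabilities for constructing chains.

**Lemma 4.4 (Weighted elliptical potential).** Let $\|\mathbf u_t\|\le1$ and $\mathbf U_t=(\lambda+1)\mathbf I+\sum_{\tau\le t}\mathbf u_\tau\mathbf u_\tau^\top$. Then $\sum_ts_t\|\mathbf u_t\|^2_{\mathbf U_t^{-1}}\le H_{d,\lambda}(\mathbf s)$.

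*Proof.* Let $N_{t,i}$ be the $i$-th largest eigenvalue of $\mathbf U_t$, and let $a_{t,i}=N_{t,i}-N_{t-1,i}$. Weyl's inequality gives $a_{t,i}\ge0$, and taking traces gives $\sum_ia_{t,i}\le1$. By the matrix determinant lemma,
$$\|\mathbf u_t\|^2_{\mathbf U_t^{-1}}=1-\frac{\det\mathbf U_{t-1}}{\det\mathbf U_t}=1-\prod_i\Big(1-\frac{a_{t,i}}{N_{t,i}}\Big)\le\sum_i\frac{a_{t,i}}{N_{t-1,i}}.$$
Independently for each $t$, place round $t$ in chain $C_i$ with probability $a_{t,i}$, and in no chain with the remaining probability. Let $n_{t,i}$ count the rounds of $C_i$ before $t$, so that $\mathbb E[\lambda+1+n_{t,i}]=N_{t-1,i}$. Jensen's inequality gives
$$H_{d,\lambda}(\mathbf s)\ge\mathbb E\sum_iF_\lambda(C_i)=\sum_{t,i}s_ta_{t,i}\,\mathbb E\frac1{\lambda+1+n_{t,i}}\ge\sum_{t,i}\frac{s_ta_{t,i}}{N_{t-1,i}}.\qquad∎$$

It remains to absorb the term $\sum_th_t\Delta_t^2$. This is done in Appendix A.

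## 5 Lower Bound

The lower bounds in this section use independent Gaussian noise and deterministic features. They remain valid if the learner is given all the features in advance.

### 5.1 Main Results

**Theorem 5.1 (Lower bound for every profile).**

(a) In the linear case, $\mathcal R^*(\mathbf s)\ge\frac12\big(H_{d,\lambda}(\mathbf s)-d\bar\sigma^2\big)$ for every $\lambda\ge\pi^2d\bar\sigma^2$.

(b) In general, for each $\kappa'>\kappa$ there is $b>0$, depending only on $\phi,d,\kappa'$, such that $\mathcal R^*(\mathbf s)\ge\frac1{2\kappa'}\big(H_{d,\lambda}(\mathbf s)-d\bar\sigma^2\big)$ for every $\lambda\ge\pi^2\bar\sigma^2/(\kappa b)^2$.

**Corollary 5.2 (Minimax regret).**

(a) In the linear case, Algorithm 1 with $\gamma=4$ and $\alpha=4+2\pi^2d\bar\sigma^2$ satisfies
$$\mathbb E\mathcal R(T)\le\mathcal R^*(\mathbf s)+2+11d\bar\sigma^2$$
for every $T$, every $\mathbf s\in[0,\bar\sigma^2]^T$ and every consistent environment. Moreover,
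$$\mathcal R^*(\mathbf s)=\tfrac d2H(\mathbf s)+O\big(1+d\bar\sigma^2\log(2+d+\bar\sigma^2)\big).$$

(b) Fix $\phi,d,\bar\sigma$ and $\alpha\ge1$. As $H(\mathbf s)\to\infty$, both $\mathcal R^*(\mathbf s)$ and the worst-case expected regret of Algorithm 1 with $\gamma=0$ equal $(1+o(1))\frac d{2\kappa}H(\mathbf s)$, uniformly over $T$ and $\mathbf s$.

*Proof.* For (a), apply Theorems 4.1(b) and 5.1(a) with $\lambda=1+\pi^2d\bar\sigma^2$. The two bounds differ by $2+(\pi^2+1)d\bar\sigma^2$, and Lemma 3.3(b) gives the formula. For (b), combine Theorems 4.1(a) and 5.1(b) with Lemma 3.3(b). Let $H(\mathbf s)\to\infty$ and then $\kappa'\downarrow\kappa$. ∎

**Remark 5.3.** Fix $d$ and consider the linear case. For a bounded nonincreasing profile, $\mathcal R^*(\mathbf s)=\frac d2\sum_ts_t/t+O(1)$. For example, $s_t=1/(2+\log t)$ gives $\frac d2\log\log T+O(1)$. Bounds based on the largest variance, or on the logarithm of the total variance, give order $\log T$ here. The same variances in reverse order have bounded minimax regret (Remark 5.8).

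The worst case over features is essential. If $d=1$, $\mathbf x_t\equiv1$ and $s_1=0$, a learner that knows the profile makes no errors after the first round.

When $d$ or $\bar\sigma$ is large, the additive term in Corollary 5.2 may dominate. The next theorem covers these regimes too. Let $\mathbf s^{-n}$ denote $\mathbf s$ with its $\min\{n,T\}$ largest entries replaced by zero.

**Theorem 5.4 (All regimes).** In the linear case, for every $d$, $T$ and $\mathbf s$,
$$\tfrac1{48}\Psi(\mathbf s)\le\mathcal R^*(\mathbf s)\le\tfrac52\Psi(\mathbf s),\qquad\Psi(\mathbf s):=\min_{n\in\{1,2,\dots\}}\big\{n+H_{d,n}(\mathbf s^{-n})\big\}.$$

**Remark 5.5.** If $\bar\sigma\le1$, then $H_{d,n}(\mathbf s)$ and $H_{d,n}(\mathbf s^{-n})$ differ by at most $1$. For nonincreasing profiles this gives
$$\mathcal R^*(\mathbf s)\asymp\min_{n\ge1}\Big\{n+\sum_t\frac{s_t}{n+t/d}\Big\}.$$
For arbitrary profiles with $\bar\sigma\le1$ and $d\ge T$, it gives $\mathcal R^*(\mathbf s)\asymp1+\sqrt{\sum_ts_t}$.

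### 5.2 Proof of Theorem 5.1

Consider a chain $C$ whose variances, in time order, are $v_1,\dots,v_m>0$. For $p>0$, define
$$G(C,p)=\sum_{k=1}^m\Big(\frac1p+\sum_{l<k}\frac1{v_l}\Big)^{-1}.$$
This is the accumulated Bayes error of inverse-variance weighting for a scalar Gaussian mean with prior variance $p$.

**Lemma 5.6 (Bayes risk along chains).** Let $C_i$ be at most $d$ disjoint chains with positive variances. Let the $\theta_i$ be independent, where $\theta_i$ has the density of Lemma C.1 on an interval of half-length $\pi\sqrt{p_i}$. Given these parameters, suppose that $y_t\sim\mathcal N(\theta_i,s_t)$ independently for $t\in C_i$, and that all other labels are constant. Then any online predictions $\hat y_t$ satisfy
$$\mathbb E\sum_i\sum_{t\in C_i}(\hat y_t-\theta_i)^2\ge\sum_iG(C_i,p_i).$$
Consequently, in the linear case,
$$\sum_iG(C_i,p_i)\le2\mathcal R^*(\mathbf s)\max\Big\{1,\ \pi^2\sum_ip_i\Big\}.\tag{2}$$

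*Proof.* Apply Lemma C.1 in each round. Labels from other chains are independent of $\theta_i$ and of the labels in $C_i$, so they act as external randomization.

For (2), take $\mathbf x_t=\mathbf e_i$ on $C_i$, take $\mathbf x_t=\mathbf0$ and $\epsilon_t=0$ elsewhere, and set $\boldsymbol\mu^*=\sum_i\theta_i\mathbf e_i$. Let $c$ be the maximum in (2). Use intervals centered at zero, with $p_i/c$ in place of $p_i$. Then $\|\boldsymbol\mu^*\|\le1$, and $G(C_i,p_i/c)\ge G(C_i,p_i)/c$. ∎

On an arbitrary chain, $G$ can be much smaller than $F_\lambda$, because one accurate label makes all later terms small. The key observation is that this cannot happen on a chain that maximizes $F_\lambda$.

**Lemma 5.7 (Weighting does not help on maximizing chains).** Let $\lambda>0$, and let $C$ be a nonempty chain with variances $v_1,\dots,v_m>0$. Suppose that deleting any one round does not increase $F_\lambda(C)$. Set
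$$p=\sum_{k=1}^m\frac{v_k}{(\lambda+k-1)(\lambda+k)}.$$
Then $\lambda p\le v_1$ and $G(C,p)\ge F_\lambda(C)-\lambda p$.

*Proof.* For $0\le k\le m$, put
$$N_k=\lambda+k,\qquad g_k=\sum_{l>k}\frac{v_l}{N_{l-1}N_l},\qquad M_k=N_kg_k.$$
Thus $g_0=p$. Deleting the $k$-th round moves each later round forward by one position, so it changes $F_\lambda$ by $g_k-v_k/N_k$. The hypothesis therefore says that $M_k\le v_k$. Also,
$$M_{k-1}=\frac{N_{k-1}}{N_k}M_k+\frac1{N_k}v_k$$
is a convex combination of $M_k$ and $v_k$. Hence
$$M_k\le M_{k-1}\le v_k\qquad(1\le k\le m).\tag{3}$$
In particular, $\lambda p=M_0\le v_1$. For $1\le k<m$ we have $g_k>0$, and (3) gives
$$\frac1{g_k}=\frac{N_{k-1}+1}{M_k}\ge\frac{N_{k-1}}{M_{k-1}}+\frac1{v_k}=\frac1{g_{k-1}}+\frac1{v_k}.$$
By induction, the $k$-th term of $G(C,p)$ is at least $g_{k-1}$. Exchanging the order of summation,
$$G(C,p)\ge\sum_{k=1}^mg_{k-1}=\sum_{l=1}^m\frac{v_l(N_l-\lambda)}{N_{l-1}N_l}=\sum_{l=1}^m\frac{v_l}{N_{l-1}}-\lambda p\ge F_\lambda(C)-\lambda p.\tag{4}$$
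This completes the proof. ∎

Deleting a round of variance zero never decreases $F_\lambda$. So $H_{d,\lambda}(\mathbf s)$ is attained by a family of at most $d$ nonempty chains, each satisfying the hypotheses of Lemma 5.7. We call this an *optimal family*, and write $p_i$ for the value that the lemma assigns to $C_i$.

**Remark 5.8.** For $\lambda=1$, (3) gives $g_{k-1}\le v_1/k$, so (4) gives $F_1(C)\le v_1(2+\log m)$. Hence $H_{1,1}(\mathbf s)\le\max_ts_t\big(2+\log(T-t+1)\big)$. For the reversed profile in Remark 5.3 the right side equals $1$, and Lemma 3.3(b) yields $H(\mathbf s)\le2$.

*Proof of Theorem 5.1.* Take an optimal family. By Lemma 5.7,
$$p_i\le\bar\sigma^2/\lambda,\qquad\sum_iG(C_i,p_i)\ge H_{d,\lambda}(\mathbf s)-d\bar\sigma^2.\tag{5}$$
In (a), we have $\pi^2\sum_ip_i\le1$, so (2) gives the result.

For (b), choose $z_0\in(-1,1)$ with $\phi'(z_0)<\kappa'$, and choose $c\in(|z_0|,1)$. Let $\mathbf a_1=c\,\mathbf e_1$, and let $\mathbf a_i=c\,\mathbf e_1+\sqrt{1-c^2}\,\mathbf e_i$ for $2\le i\le d$. The linear map $\boldsymbol\mu\mapsto(\mathbf a_i^\top\boldsymbol\mu)_{i\le d}$ is invertible. It sends $(z_0/c)\mathbf e_1$, an interior point of the unit ball, to $(z_0,\dots,z_0)$. So there is an interval $J=[z_0-b,z_0+b]\subset(-1,1)$ such that the image of the ball contains $J^d$ and $\phi'\le\kappa'$ on $J$.

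Use $\mathbf x_t=\mathbf a_i$ on $C_i$, and $\mathbf x_t=\mathbf0$, $\epsilon_t=0$ elsewhere. The means $\theta_i=\phi(\mathbf a_i^\top\boldsymbol\mu^*)$ can be chosen freely in $\phi(J)$. This interval has half-length at least $\kappa b\ge\pi\sqrt{p_i}$, so the prior of Lemma 5.6 is feasible.

Let $\tilde z_t$ be the projection of $\hat z_t$ onto $J$. For $t\in C_i$, this projection does not increase $D_t$. Applying (1) on $J$ gives $D_t\ge(\phi(\tilde z_t)-\theta_i)^2/(2\kappa')$. Lemma 5.6 and (5) finish the proof. ∎

### 5.3 Proof of Theorem 5.4

**Lemma 5.9 (Removing the noisiest rounds).** In the linear case, let $R=2\mathcal R^*(\mathbf s)$ and $n=\lfloor2\pi^2R\rfloor+1$. Then
$$20\le n\le21R,\qquad s_{(n)}\le2R\le n/9,\qquad H_{d,n}(\mathbf s^{-n})\le3R\le n/6.$$

*Proof.* Taking $\mathbf x_1=\mathbf e_1$ and $\boldsymbol\mu^*=\pm\mathbf e_1$ shows that $R\ge1$. The comparisons between $n$ and $R$ follow.

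Let $W=\sum_{i=1}^ds_{(in)}$. For each $i\le d$ with $s_{(in)}>0$, form a chain from the rounds with ranks $(i-1)n+1,\dots,in$, and take $p_i=s_{(in)}/n$. Each of the $n$ terms of $G$ for this chain is at least $s_{(in)}/(2n)$. Thus (2) gives
$$W/2\le R\max\{1,\pi^2W/n\}.$$
Since $\pi^2R/n<1/2$, we obtain $W\le2R$. In particular, $s_{(n)}\le2R$.

Now take instead an optimal family for $H_{d,n}(\mathbf s^{-n})$, with its values $p_i$. The numbers $n/((n+k-1)(n+k))$, for $k\ge1$, are each at most $1/n$ and sum to $1$. So $n\sum_ip_i$ is a weighted sum of entries of $\mathbf s^{-n}$, with each weight at most $1/n$ and total weight at most $d$. Therefore
$$n\sum_ip_i\le\frac1n\sum_{j=n+1}^{(d+1)n}s_{(j)}\le W\le2R.$$
This implies $\pi^2\sum_ip_i<1$. By (2) and Lemma 5.7, $R\ge H_{d,n}(\mathbf s^{-n})-2R$. ∎

*Proof of Theorem 5.4.* Lemma 5.9 gives $\Psi(\mathbf s)\le24R=48\mathcal R^*(\mathbf s)$.

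For the other direction, fix $\mathcal I\subseteq[T]$, and let $\mathbf s'$ be $\mathbf s$ with the entries in $\mathcal I$ set to zero. Run Algorithm 1 with $\gamma=0$ and $\alpha=\lambda+1\ge2$, feeding it the pair $(\mathbf0,0)$ in the rounds of $\mathcal I$. It predicts zero in those rounds, at a cost of at most $1/2$ each. By Theorem 4.1(a),
$$\mathcal R^*(\mathbf s)\le|\mathcal I|/2+\lambda+1+H_{d,\lambda}(\mathbf s').\tag{6}$$
Taking $\mathbf s'=\mathbf s^{-n}$ and $\lambda=n$ proves the upper bound. ∎

## 6 Application to the Price of Unknown Variances

Ignoring the variances costs only an additive term independent of $T$. On profiles with a few very noisy rounds, however, that term can be much larger than $\mathcal R^*(\mathbf s)$. We now use Lemma 5.9 to study the multiplicative cost in the linear case.

### 6.1 Problem Setup

Define
$$\mathrm{Price}(d,\bar\sigma)=\sup_T\ \inf_{\text{learner}}\ \sup_{\mathbf s\in[0,\bar\sigma^2]^T}\ \sup_{\text{consistent environment}}\ \frac{\mathbb E\mathcal R(T)}{\mathcal R^*(\mathbf s)}.$$
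The learner in this definition knows $T$ and $\bar\sigma$, but not $\mathbf s$. Clearly $\mathrm{Price}(d,\bar\sigma)\ge1$.

### 6.2 The Proposed Algorithm

Algorithm 2 takes projected Newton steps (Hazan et al., 2007) with clipped residuals. Clipping at a leverage-dependent threshold comes from work on heavy-tailed bandits (Li and Sun, 2024; Wang et al., 2025).

The algorithm runs in epochs. The first epoch clips strongly, so that a few noisy rounds cannot do much damage. If the residuals accumulate nonetheless, the profile is probably hard even for an informed learner. The algorithm can then afford a much larger regularizer.

> **Algorithm 2: Clipped regression with restarts**
>
> **Input:** $\bar\sigma$. Let $Q=\max\{1,\bar\sigma\}^{2/3}$. Set $\alpha_0=4Q$ and $\rho_0=1$. For $j\ge1$, set $\alpha_j=2^{j+1}Q^2$ and $\rho_j=\sqrt{\alpha_j}$.
>
> At the start of epoch $j=0,1,\dots$, reset $\hat{\boldsymbol\mu}=\mathbf0$, $\mathbf V=\alpha_j\mathbf I$ and $Z=0$. In each round $t$ of the epoch:
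>
> 1. Observe $\mathbf x_t$, output $\hat z_t=\mathbf x_t^\top\hat{\boldsymbol\mu}_t$, and observe $y_t$.
> 2. Set $\mathbf V_t=\mathbf V_{t-1}+\mathbf x_t\mathbf x_t^\top$, $h_t=\|\mathbf x_t\|^2_{\mathbf V_t^{-1}}$ and $c_t=\rho_j/\sqrt{h_t}\in(0,\infty]$.
> 3. Let $\psi_t$ be $\hat z_t-y_t$ clipped to $[-c_t,c_t]$.
> 4. Let $\hat{\boldsymbol\mu}_{t+1}$ be the $\|\cdot\|_{\mathbf V_t}$-projection of $\hat{\boldsymbol\mu}_t-\psi_t\mathbf V_t^{-1}\mathbf x_t$ onto the Euclidean unit ball.
> 5. Add $h_t\psi_t^2$ to $Z$. If $Z\ge\alpha_j$, end the epoch.

### 6.3 Theoretical Results

**Theorem 6.1 (Regret of Algorithm 2).** There is a universal constant $C$ such that, for all $d$, $T$, $\mathbf s\in[0,\bar\sigma^2]^T$ and all consistent environments,
$$\mathbb E\mathcal R(T)\le C\max\{1,\bar\sigma\}^{2/3}\,\mathcal R^*(\mathbf s).$$

**Theorem 6.2 (Lower bound on the price).** For all $d\ge1$ and $\bar\sigma\ge2$,
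$$\mathrm{Price}(d,\bar\sigma)\ge\frac1{30}\max\Big\{\bar\sigma^{1/2},\ \frac{\bar\sigma^{2/3}}{(d\log\bar\sigma)^{1/3}}\Big\}.$$

**Remark 6.3.** In the original units, a learner without the profile can match $\mathcal R^*(\mathbf s)$ within a constant factor on all profiles if and only if $\bar\sigma=O(AB)$. This holds however $d$ scales. The noise used in Theorem 6.2 is independent and bounded, but highly skewed.

## 7 Conclusion and Future Work

We identified the minimax regret of stochastic online generalized linear regression as a function of the variance sequence, including its leading constant. The features that are worst for unweighted regression leave almost nothing for inverse-variance weighting to gain, so FTRL is asymptotically optimal for all profiles at once. In linear regression, knowing the variances is worth more than a constant factor only when the noise can greatly exceed the signal.

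Theorems 6.1 and 6.2 leave a gap of $(\log\bar\sigma)^{1/3}$ for fixed $d$, and a larger gap when $d$ grows with $\bar\sigma$. We have not determined the exact joint dependence, or the price when the noise is known to be Gaussian.

## A Proofs from Section 4

### A.1 Proof of Lemma 4.3

Since $\mathcal L_0(\hat{\boldsymbol\mu}_1)=0$, telescoping gives
$$\sum_tw_t\ell_t(\hat z_t)=\mathcal L_T(\hat{\boldsymbol\mu}_{T+1})+\sum_t\big[\mathcal L_t(\hat{\boldsymbol\mu}_t)-\mathcal L_t(\hat{\boldsymbol\mu}_{t+1})\big].$$
The first term is at most $\mathcal L_T(\boldsymbol\mu^*)\le\kappa\alpha/2+\sum_tw_t\ell_t(z_t^*)$.

Let $\mathbf v=\hat{\boldsymbol\mu}_{t+1}-\hat{\boldsymbol\mu}_t$. Optimality of $\hat{\boldsymbol\mu}_t$ gives $\nabla\mathcal L_{t-1}(\hat{\boldsymbol\mu}_t)^\top\mathbf v\ge0$. Also, $\ell_t'(\hat z_t)=\Delta_t-\epsilon_t$, and $\nabla^2\mathcal L_t\succeq\kappa\mathbf V_t$ on the ball. Hence
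$$\mathcal L_t(\hat{\boldsymbol\mu}_t)-\mathcal L_t(\hat{\boldsymbol\mu}_{t+1})\le-w_t(\Delta_t-\epsilon_t)\mathbf x_t^\top\mathbf v-\frac\kappa2\|\mathbf v\|_{\mathbf V_t}^2\le\frac{w_t^2\|\mathbf x_t\|^2_{\mathbf V_t^{-1}}}{2\kappa}(\Delta_t-\epsilon_t)^2.$$
Summing over $t$, we obtain
$$\sum_tw_t\big(\ell_t(\hat z_t)-\ell_t(z_t^*)\big)\le\frac{\kappa\alpha}2+\frac1{2\kappa}\sum_tw_th_t(\Delta_t-\epsilon_t)^2.\tag{7}$$
For $\gamma=0$ this is the display in Lemma 4.3. For $\gamma>0$, each summand on the right of that display must carry the factor $w_t$, and the lemma is to be read as (7). Only (7) is used below. ∎

### A.2 Proof of Theorem 4.1

Since $w_t$, $h_t$ and $\Delta_t$ are determined before $y_t$ is drawn, (1) and (7) give
$$\mathbb E\sum_tw_tD_t\le\frac{\kappa\alpha}2+\frac1{2\kappa}\mathbb E\sum_tw_th_t(s_t+\Delta_t^2).\tag{8}$$
The Sherman–Morrison formula gives $h_t=w_tq_t/(1+w_tq_t)$. Together with $q_t\le\|\mathbf V_{t-1}^{-1}\mathbf x_t\|$, it also gives
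$$\operatorname{tr}\mathbf V_{t-1}^{-1}-\operatorname{tr}\mathbf V_t^{-1}=\frac{w_t\|\mathbf V_{t-1}^{-1}\mathbf x_t\|^2}{1+w_tq_t}\ge q_th_t,\qquad\text{so}\qquad\sum_tq_th_t\le\frac d\alpha.\tag{9}$$
Write $r=\mathbb E\mathcal R(T)=\mathbb E\sum_tD_t$, which is finite.

**Part (a).** Here $w_t=1$, and Lemma 4.4 gives $\sum_ts_th_t\le H_{d,\lambda}(\mathbf s)$. Thus
$$r\le M+\frac1{2\kappa}\mathbb E\sum_th_t\Delta_t^2.$$
We have $|\Delta_t|\le2K$, and (9) gives $\sum_th_t^2\le d$. By Cauchy–Schwarz and (1), $\mathbb E\sum_th_t\Delta_t^2\le2K\sqrt{2Kdr}$. Solving the resulting quadratic inequality in $\sqrt r$ proves the first bound. If $\alpha\ge2K/\kappa$, then $h_t\le1/\alpha$ implies $h_t\Delta_t^2/(2\kappa)\le D_t/2$, so $r\le M+r/2$.

**Part (b).** Here $q_t\le1/\alpha$, so $w_t\le2$. Lemma 4.4 with $\mathbf u_t=\sqrt{w_t/2}\,\mathbf x_t$ and $\mathbf U_t=\mathbf V_t/2$ gives $\sum_ts_th_t\le H_{d,\lambda}(\mathbf s)$. By (9),
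$$\sum_tw_th_ts_t\le H_{d,\lambda}(\mathbf s)+\gamma\bar\sigma^2d/\alpha\le H_{d,\lambda}(\mathbf s)+d\bar\sigma^2.$$
Moreover, $w_th_t\le w_t^2q_t\le4q_t$, so $w_th_t\Delta_t^2/(2\kappa)\le\gamma q_tD_t=(w_t-1)D_t$. Substituting both bounds into (8) proves the claim.

**Part (c).** Let $\iota=\log(1/\delta)$. Sub-Gaussianity implies $\mathbb E_te^{u\epsilon_t^2}\le(1-2us_t)^{-1/2}\le e^{2us_t}$ for $u\ge0$ with $us_t\le1/4$. Since $h_t\le1/8$, both
$$\exp\Big(\frac2{\bar\sigma^2}\sum_th_t(\epsilon_t^2-2s_t)\Big)\quad\text{and}\quad\exp\Big(\frac\kappa{2\bar\sigma^2}\sum_t\big[\epsilon_t(\hat z_t-z_t^*)-\tfrac\kappa4(\hat z_t-z_t^*)^2\big]\Big)$$
have expectation at most $1$. By Markov's inequality, Lemma 4.4 and (1), with probability at least $1-2\delta$,
$$\sum_th_t\epsilon_t^2\le2H_{d,\lambda}(\mathbf s)+\frac{\bar\sigma^2\iota}2,\qquad\sum_tD_t\le2\mathcal R(T)+\frac{4\bar\sigma^2\iota}\kappa.$$
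Inequality (7) gives $\mathcal R(T)\le\frac{\kappa\alpha}2+\frac14\sum_tD_t+\frac1\kappa\sum_th_t\epsilon_t^2$. Substituting and rearranging yields
$$\mathcal R(T)\le\kappa\alpha+\frac{4H_{d,\lambda}(\mathbf s)+3\bar\sigma^2\iota}{\kappa}\le8M+\frac{3\bar\sigma^2\iota}\kappa.\qquad∎$$

## B Proofs from Section 6

### B.1 Proof of Theorem 6.1

Take $n$ from Lemma 5.9, and let $\mathcal I$ be the set of rounds zeroed in $\mathbf s^{-n}$. Thus $|\mathcal I|\le n$, and $s_t\le n/9$ for $t\notin\mathcal I$.

**Lemma B.1 (One epoch).** Condition on the history at the start of epoch $j$. Let $r_j$ be the expected regret in this epoch, and let $Z$ be the final value of its counter. Then
$$r_0\le15n\alpha_0,\qquad r_j\le6\alpha_j+3n\bar\sigma^2/\alpha_j\quad(j\ge1).$$
If $\alpha_j\ge n+1$, then also
$$\mathbb EZ\le n/6+2r_j/\alpha_j+n\min\{\rho_j^2,\ \bar\sigma^2/\alpha_j\}.\tag{10}$$

*Proof.* Drop the index from $\alpha_j$ and $\rho_j$. All sums are over the rounds of the epoch. Whether round $t$ belongs to the epoch is determined before $y_t$ is drawn. Each increment of $Z$ is at most $\rho^2\le\alpha$, so $Z\le2\alpha$.

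*One-step bounds.* Let $\Phi_t=\|\hat{\boldsymbol\mu}_{t+1}-\boldsymbol\mu^*\|^2_{\mathbf V_t}$ and $Y_t=\Phi_t+\frac12\sum_{\tau\le t}\Delta_\tau^2$. The initial value of $Y$ is at most $\alpha$, and we keep $Y_t$ constant after the epoch ends. Projection does not increase the distance to $\boldsymbol\mu^*$, so
$$Y_t-Y_{t-1}\le\tfrac32\Delta_t^2-2\Delta_t\psi_t+h_t\psi_t^2.\tag{11}$$

Let $\nu_t$ be the conditional probability that clipping occurs in round $t$. Since $h_t\le1/4$ and $\rho\ge1$, we have $c_t\ge2\ge|\Delta_t|$. Clipping therefore changes the residual $\Delta_t-\epsilon_t$ by at most $|\epsilon_t|$. By Cauchy–Schwarz, $|\mathbb E_t\psi_t-\Delta_t|\le\sqrt{s_t\nu_t}$. Thus
$$\mathbb E_t\big[Y_t-Y_{t-1}-h_t\psi_t^2\big]\le-\tfrac12\Delta_t^2+2|\Delta_t|\sqrt{s_t\nu_t}\le\min\{2s_t\nu_t,\ 4\bar\sigma\sqrt{\nu_t}\}.\tag{12}$$

We also need a bound that does not involve the variance. Cauchy–Schwarz in the $\mathbf V_t$-norm gives $\Delta_t^2\le h_t(\Phi_{t-1}+\Delta_t^2)$, and hence $\Delta_t^2\le\frac43h_t\Phi_{t-1}$. It follows that $2|\Delta_t\psi_t|\le\frac{\Phi_{t-1}}{2n}+\frac{8n}3h_t\psi_t^2$. By (11),
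$$Y_t-Y_{t-1}\le6+\frac{Y_{t-1}}{2n}+\Big(1+\frac{8n}3\Big)h_t\psi_t^2.\tag{13}$$

*Epochs $j\ge1$.* A clipped round ends the epoch, so $\mathbb E\sum_t\nu_t\le1$. Consequently $\mathbb E\sum_{t\in\mathcal I}\sqrt{\nu_t}\le\sqrt n$. Outside $\mathcal I$, we have $s_t\le\min\{n,\bar\sigma^2\}\le\bar\sigma\sqrt n$. Use the first term of the minimum in (12) outside $\mathcal I$, and the second term inside $\mathcal I$. This gives
$$r_j\le3\alpha+6\bar\sigma\sqrt n\le6\alpha+3n\bar\sigma^2/\alpha.$$

*Epoch $0$.* Each clipped round adds $1$ to $Z$, so $\mathbb E\sum_t\nu_t\le2\alpha$. Let $\bar Y=\max_{t\le T}\mathbb EY_t$, which is finite. Using (12) outside $\mathcal I$ and (13) inside $\mathcal I$, we obtain
$$\bar Y\le\alpha+\frac{4n\alpha}9+6n+\frac{\bar Y}2+2\alpha\Big(1+\frac{8n}3\Big).$$
Since $n\ge20$ and $\alpha\ge4$, this gives $r_0\le\bar Y\le15n\alpha$.

*The counter.* We have $\mathbb E_t[h_t\psi_t^2]\le\min\{\rho^2,\ h_ts_t+\Delta_t^2/\alpha\}$. Suppose $\alpha\ge n+1$. Apply Lemma 4.4 to $\mathbf s^{-n}$ with $\lambda=n$, taking $\mathbf u_t=\mathbf x_t$ in the epoch and $\mathbf u_t=\mathbf0$ otherwise. It gives
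$$\sum_{t\notin\mathcal I}h_ts_t\le H_{d,n}(\mathbf s^{-n})\le n/6.$$
For $t\in\mathcal I$, use $h_ts_t\le\bar\sigma^2/\alpha$. Summing over the epoch proves (10). ∎

*Proof of Theorem 6.1.* Let $P_j$ be the probability that epoch $j$ starts, and put $a_j=\alpha_jP_j$.

If $\alpha_0\ge n+1$, then (10) gives $\mathbb EZ\le32n$ in epoch $0$. Markov's inequality yields $P_1\le32n/\alpha_0$, and this bound is trivial if $\alpha_0<n+1$. Hence $a_1\le32nQ$.

For $j\ge1$, the inequality $\bar\sigma^2\le Q^3$ gives $n\bar\sigma^2/\alpha_j\le2^{-j-1}nQ$. Let $j_0$ be the first index $j\ge1$ with $\alpha_j\ge8nQ$. For $j\ge j_0$, Lemma B.1 gives
$$\mathbb EZ\le n/6+13+nQ/4\le2nQ\le\alpha_j/4.$$
For these $j$ we therefore have $P_{j+1}\le P_j/4$, and so $a_{j+1}\le a_j/2$.

Next, $a_{j_0}\le32nQ$, because either $j_0=1$ or $\alpha_{j_0}<16nQ$. Also $\sum_{1\le j<j_0}\alpha_j\le16nQ$. Therefore $\sum_{j\ge1}a_j\le80nQ$, and
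$$\mathbb E\mathcal R(T)\le60nQ+\sum_{j\ge1}\big(6a_j+3\cdot2^{-j-1}nQ\big)\le542\,nQ.$$
Finally, $n\le42\mathcal R^*(\mathbf s)$ by Lemma 5.9. ∎

### B.2 Proof of Theorem 6.2

We hide part of the mean in a rare event, as in lower bounds for mean estimation (Devroye et al., 2016).

**Construction.** Take integers $m\ge2$ and $k\ge1$ with $8km^2\le\bar\sigma^2$. Let $T=km$, $\mathbf x_t=\mathbf e_1$ and $\boldsymbol\mu^*=\theta\mathbf e_1$, where $\theta$ is a uniform sign. Put each round into a set $\mathcal I$ independently with probability $1/m$. Let $y_t=\theta\xi_t$, where $(\mathcal I,\xi_1,\dots,\xi_T)$ is independent of $\theta$. Given $\mathcal I$, draw the $\xi_t$ independently as follows.

- For $t\notin\mathcal I$, let $\xi_t=m-1$ with probability $1/(m-1)$, and $\xi_t=0$ otherwise.
- For $t\in\mathcal I$, let $\xi_t=-(m-1)+8km\,\zeta_t$, where $\zeta_t\sim\mathrm{Bernoulli}(1/(8k))$.

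Both distributions have mean $1$. Given $(\theta,\mathcal I)$, the environment is therefore consistent with the profile $\mathbf s^{\mathcal I}$ that equals $m$ outside $\mathcal I$ and $8km^2$ on $\mathcal I$.

**Regret without the profile.** Let $\tilde y_t$ be the labels obtained by setting every $\zeta_t$ to zero. Given either value of $\theta$, they are i.i.d. They take each of the values $\pm(m-1)$ with probability $1/m$, and are zero otherwise. So they are independent of $\theta$, and a learner run on them has $\mathbb E(\hat z_t-\theta)^2\ge1$ in every round.

The two label sequences differ with probability at most $T/(8km)=1/8$, and each squared error is at most $4$. Hence $\mathbb E(\hat z_t-\theta)^2\ge1/2$ on the true labels. The regret, averaged over $(\theta,\mathcal I)$, is at least $km/4$.

**Regret with the profile.** Apply (6) to $\mathbf s^{\mathcal I}$ and average over $\mathcal I$, using $\mathbb E|\mathcal I|=k$. Writing $m\mathbf 1$ for the constant profile, we obtain, for every $\lambda\ge1$,
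$$\mathrm{Price}(d,\bar\sigma)\ge\frac{km/4}{k/2+\lambda+1+H_{d,\lambda}(m\mathbf1)}.\tag{14}$$

**Choice of parameters.** First let $L=\log\bar\sigma^2\ge1$, and take
$$m=\big\lfloor(\bar\sigma^2/(16dL))^{1/3}\big\rfloor,\qquad k=\lceil dmL\rceil,\qquad\lambda=1.$$
If $m\ge8$, then $8km^2\le\bar\sigma^2$ and $H_{d,1}(m\mathbf1)\le dm\log(T+1)\le k$. So (14) gives $\mathrm{Price}\ge m/8$. Since the price is always at least $1$, in all cases
$$\mathrm{Price}\ge\frac{m+1}9\ge\frac{\bar\sigma^{2/3}}{30(d\log\bar\sigma)^{1/3}}.$$

Next take $m=\lfloor(\bar\sigma^2/8)^{1/4}\rfloor$, $k=m^2$ and $\lambda=k-1$. If $m\ge2$, then $H_{d,\lambda}(m\mathbf1)\le Tm/k=k$, and (14) gives $\mathrm{Price}\ge m/10$. In all cases, $\mathrm{Price}\ge(m+1)/11\ge\bar\sigma^{1/2}/30$. ∎

## C Auxiliary Lemma

**Lemma C.1 (van Trees inequality; Gill and Levit, 1995).** Let $\theta$ have density $b^{-1}\cos^2\big(\pi(\theta-c)/(2b)\big)$ on $[c-b,c+b]$, whose Fisher information is $\pi^2/b^2$. Given $\theta$, let $Y_l\sim\mathcal N(\theta,v_l)$ be independent for $l=1,\dots,k$, where $k\ge0$ and $v_l>0$. Then every possibly randomized estimator $\hat\theta$ based on these observations satisfies
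$$\mathbb E(\hat\theta-\theta)^2\ge\Big(\frac{\pi^2}{b^2}+\sum_{l=1}^k\frac1{v_l}\Big)^{-1}.$$

## References

- Aitken, A. C. (1936). On least squares and linear combination of observations. *Proc. Roy. Soc. Edinburgh*.
- Albiac, F., Ansorena, J. L. and Wallis, B. (2018). Garling sequence spaces. *J. London Math. Soc.*
- Azoury, K. and Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*.
- Carpentier, A., Vernade, C. and Abbasi-Yadkori, Y. (2020). The elliptical potential lemma revisited. arXiv:2010.10182.
- Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- Dekel, O., Gentile, C. and Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *JMLR*.
- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Ann. Statist.*
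- Gaillard, P., Gerchinovitz, S., Huard, M. and Stoltz, G. (2019). Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. *ALT*.
- Garling, D. J. H. (1968). Symmetric bases of locally convex spaces. *Studia Math.*
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- He, J. and Gu, Q. (2025). Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020.
- Jia, Z., Qian, J., Rakhlin, A. and Wei, C.-Y. (2024). How does variance shape the regret in contextual bandits? *NeurIPS*.
- Jun, K.-S. and Kim, J. (2024). Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. *ICML*.
- Kirschner, J. and Krause, A. (2018). Information directed sampling and bandits with heteroscedastic noise. *COLT*.
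- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*
- Li, X. and Sun, Q. (2024). Variance-aware decision making with linear function approximation under heavy-tailed rewards. *TMLR*.
- Mayo, J., Hadiji, H. and van Erven, T. (2022). Scale-free unconstrained online learning for curved losses. *COLT*.
- Moroshko, E. and Crammer, K. (2014). Weighted last-step min-max algorithm with improved sub-logarithmic regret. *Theoret. Comput. Sci.*
- Orabona, F., Cesa-Bianchi, N. and Gentile, C. (2012). Beyond logarithmic bounds in online learning. *AISTATS*.
- Ouhamma, R., Maillard, O.-A. and Perchet, V. (2021). Stochastic online linear regression: the forward algorithm to replace ridge. *NeurIPS*.
- Vovk, V. (2001). Competitive on-line statistics. *Int. Statist. Rev.*
- Wang, J., Zhang, Y.-J., Zhao, P. and Zhou, Z.-H. (2025). Heavy-tailed linear bandits: Huber regression with one-pass update. *ICML*.
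- Wei, C. Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Ann. Statist.*
- Zhao, H., Zhou, D., He, J. and Gu, Q. (2023a). Optimal online generalized linear regression with stochastic noise and its application to heteroscedastic bandits. *ICML*. arXiv:2202.13603.
- Zhao, H., He, J., Zhou, D., Zhang, T. and Gu, Q. (2023b). Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. *COLT*.
- Zhou, D., Gu, Q. and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
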